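# Adaptively Secure Quadratic Functional Encryption using SXDH

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional encryption for quadratic polynomials allows a server to run the first layers of a neural network on encrypted inputs without interaction. The known pairing-based schemes with linear-size ciphertexts have one of two weaknesses. Either their proof idealizes the groups, or it forbids the adversary from seeing a decryption key before choosing the challenge messages. We remove both at once. We first present a public-key scheme whose public key and ciphertexts have $O(n)$ elements for inputs of dimension $n$. A key for a quadratic form of rank $d$ has $O(d)$ group elements and decrypts with $O(d)$ pairings. We then prove that the scheme is adaptively IND-CPA secure against any number of keys, in the standard model, under the SXDH assumption alone and with a polynomial loss. The main idea is to put two random vectors in the clear in each ciphertext. In the proof they become one-time pad encryptions of parts of the two challenge messages.

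## 1 Introduction

In functional encryption (FE), a key for a function $q$ reveals the value of $q$ on an encrypted message and should reveal nothing more. Ryffel, Dufour-Sans, Gay, Bach and Pointcheval [15] applied FE for the quadratic functions $q(x,y)=\sum_{i,j}q_{i,j}x_iy_j$ to private inference. Their main theorem states that their scheme is perfectly correct, decrypts with $2n^2$ exponentiations, $2n^2+1$ pairings and a discrete logarithm, and is IND-CPA secure in the generic bilinear group model. Their security game is *adaptive*: the adversary may obtain keys before it selects its messages.

The generic model is an idealization, and proofs in it are delicate. Wang, Kong and Gu [17] found that the scheme of [15] can in fact be attacked (see Appendix C), and they proposed replacements in the same model. The earlier adaptive scheme of Baltico et al. [4] also relies on generic groups.

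Schemes with linear-size ciphertexts under standard pairing assumptions are due to Baltico et al. [4], Gay [7], Gong and Qian [8], Wee [19] and Tomida [16]. All are proved *selectively* or *semi-adaptively* secure, which means that the messages are fixed before any key is issued. Adaptive security is available by encrypting $x\otimes y$ with inner-product FE [2], but ciphertexts then have $n^2$ elements. It is also available through general-purpose FE and obfuscation [3, 10], which need assumptions beyond pairings.

### 1.1 Use cases

**Deployed classifiers.** A server that filters encrypted mail receives its keys once, before the messages it will process are written. Those messages may depend on what the server has done. Only the adaptive game covers this order of events.

**Narrow networks on large inputs.** The networks of [15] have 784 inputs and 40 hidden neurons. One therefore wants ciphertexts that are linear in the number of inputs, and a number of pairings that depends only on the size of the later layers.

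### 1.2 Our contributions

We give a quadratic FE scheme with linear-size ciphertexts that meets the adaptive definition of [15] under SXDH, that is, DDH in both source groups. To our knowledge it is the first to do so from a standard pairing assumption alone. It uses no random oracle and no subexponential hardness. It is perfectly correct, and its key size and number of pairings are proportional to the rank of the function.

There is a price. Ciphertexts have about five times as many group elements as in [15], and keys are not of constant size. We prove indistinguishability, whereas [7, 8, 16, 19] prove simulation security in their non-adaptive games.

Several ingredients come from earlier work.

- Masking the inputs and cancelling the cross terms with inner-product FE is the approach of Lin [11], Gay [7] and Wee [19].
- Our inner-product layer is a variant of slotted function-hiding encryption [7, 11, 12], built on [2] and arranged to have short keys. Its proof moves keys one at a time through a temporary slot, as in dual system arguments [14, 18].
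- We multiply a hidden vector by a public one using partial garbling [9], as in [1]. The adaptive treatment of the garbling, one label at a time, is due to Lin and Luo [12]; see also Datta and Pal [6].
- One-time pads are a familiar way of postponing the choice of an input in garbling [5].

The new step is the use of two public tags to take the challenge messages out of the quadratic part of the ciphertext. This is what makes the adaptive techniques for linear functions applicable.

## 2 Background Knowledge

### 2.1 Quadratic functions and networks

We consider functions $q(x,y)=x^\top\mathbf Qy$ with $x,y\in\mathbb Z_p^n$. A *presentation of width* $d\le n$ is a triple of matrices $\mathbf U,\mathbf V\in\mathbb Z_p^{d\times n}$ and $\mathbf M\in\mathbb Z_p^{d\times d}$ such that

$$q(x,y)=(\mathbf Ux)^\top\mathbf M(\mathbf Vy).$$

Every $q$ has the presentation $\mathbf U=\mathbf V=\mathbf I$, $\mathbf M=\mathbf Q$. For $\mathbf Q\neq0$, Gaussian elimination gives one of width $\operatorname{rank}\mathbf Q$. A network with $d$ squaring neurons comes with one of width $d$.

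### 2.2 Functional Encryption

An FE scheme consists of algorithms $\mathsf{SetUp}$, $\mathsf{KeyGen}$, $\mathsf{Enc}$ and $\mathsf{Dec}$ (Appendix A.1). We work with a pairing $e:\mathbb G_1\times\mathbb G_2\to\mathbb G_T$ between groups of prime order $p$. We write $[a]_\iota=g_\iota^a$ for $\iota\in\{1,2,T\}$, and extend this entrywise to vectors.

**Perfect correctness.** Decryption will always produce $[q(x,y)]_T$ and then take a discrete logarithm. As in [15], this last step assumes integer inputs and coefficients bounded by $B_x,B_y,B_q$, where $n^2B_xB_yB_q<p/2$ is small enough to search. Security needs no such bound.

### 2.3 Indistinguishability and security

The adversary receives the public key and may request keys at any time. At a moment of its choice it submits two messages, and it must tell which one was encrypted. Every requested function must agree on the two messages. We also let the adversary choose the presentation of each function. Appendix A.2 gives the formal definition.

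## 3 Our Framework for Private Inference

### 3.1 Inner products with a hidden part

We use an auxiliary scheme $\mathsf{IP}$, given in Figure 1. Its messages have an *open part* $m\in\mathbb Z_p^N$ and a *hidden part* $m'\in\mathbb Z_p^{N'}$. Both parts are encrypted. Public encryption always sets $m'=0$, so the hidden part serves only in the proof.

A key is specified by public matrices $F\in\mathbb Z_p^{k\times N}$ and $F'\in\mathbb Z_p^{k'\times N'}$, called its *frames*, and by coefficients $f\in\mathbb Z_p^k$ and $f'\in\mathbb Z_p^{k'}$. Its *value* on a message is

$$\langle f,Fm\rangle+\langle f',F'm'\rangle .$$

We call the two summands its *open form* and its *hidden form*.

> **$\mathsf{IP.SetUp}$:** Sample $\alpha,h_1,h_2\gets\mathbb Z_p$ and $w,w'\gets\mathbb Z_p^{N+3N'}$. Return $\mathsf{ipk}=([\alpha]_1,[w+\alpha w']_1)$ and $\mathsf{imsk}=(\alpha,h_1,h_2,w,w')$.
>
> **$\mathsf{IP.Enc}(\mathsf{ipk},[m]_1)$:** Sample $\xi\gets\mathbb Z_p$ and put $\hat m=(m,0,0,0)$. Return
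> $$\big([\xi]_1,\ [\xi\alpha]_1,\ [\hat m+\xi(w+\alpha w')]_1\big).$$
>
> **$\mathsf{IP.KeyGen}(\mathsf{imsk},F,F',[f]_2,[f']_2)$:** Sample $\rho\gets\mathbb Z_p^{k'}$. Put $\hat f=(f,\ f'+h_1\rho,\ h_2\rho,\ \rho)$ and $\hat F=\operatorname{diag}(F,F',F',F')$. Return the frames and
> $$\big([\hat f]_2,\ [\langle\hat f,\hat Fw\rangle]_2,\ [\langle\hat f,\hat Fw'\rangle]_2\big).$$
>
> **$\mathsf{IP.Dec}$:** On a ciphertext $([c_0]_1,[c_1]_1,[c]_1)$, return
> $$\big[\langle\hat f,\hat Fc\rangle-c_0\langle\hat f,\hat Fw\rangle-c_1\langle\hat f,\hat Fw'\rangle\big]_T .$$

*Figure 1: The inner-product scheme.*

Since $c=\hat m+c_0w+c_1w'$, decryption returns $[\langle\hat f,\hat F\hat m\rangle]_T=[\langle f,Fm\rangle]_T$. A key has $k+3k'+2$ group elements and uses that many pairings, whatever $N$ and $N'$ are.

### 3.2 Functional Encryption for Quadratic Polynomials

We take $N=5n+1$ and $N'=4n+3$, and name the coordinates of an $\mathsf{IP}$ message as follows.

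- Open part: $C,C_0,C_1,K_0,K_1\in\mathbb Z_p^n$ and $K\in\mathbb Z_p$.
- Hidden part: $Y_0,Y_1,T_0,T_1\in\mathbb Z_p^n$ and $Z,H,H'\in\mathbb Z_p$.

A key for $q$ contains $2d+1$ keys of $\mathsf{IP}$. One is the *main key*. The others are *label keys*, indexed by $b\in\{0,1\}$ and $1\le i\le d$. Their frames are the same in the scheme and throughout the proof:

| Key | $Fm$ | $F'm'$ |
|---|---|---|
| main | $(\mathbf VC,\ \mathbf UK_0,\ \mathbf UK_1)$ | $(\mathbf VY_0,\ \mathbf VY_1,\ \mathbf UT_0,\ \mathbf UT_1,\ H)$ |
| label $(b,i)$ | $((\mathbf VC_b)_i,\ K)$ | $((\mathbf VY_b)_i,\ Z,\ H')$ |

We specify coefficients by writing down the corresponding forms. For example, $q(s,C)=\langle\mathbf M^\top\mathbf Us,\mathbf VC\rangle$ is a form in the open frame of the main key. All sums over $b$ range over $\{0,1\}$.

The scheme is given in Figure 2. The vector $x$ is masked by a random combination of a vector $s$ from the public key and two fresh public *tags* $\tau_0,\tau_1$. The vector $y$ is masked by a random multiple of a vector $t$. Pairing the masked vectors gives $q(x,y)$ plus cross terms, which the $\mathsf{IP}$ keys remove.

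> **$\mathsf{SetUp}$:** Generate the groups and $(\mathsf{ipk},\mathsf{imsk})$. Sample $s,t\gets\mathbb Z_p^n$. Return $\mathsf{pk}=(\mathsf{ipk},[s]_2,[t]_1)$ and $\mathsf{msk}=(\mathsf{imsk},s,t)$.
>
> **$\mathsf{Enc}(\mathsf{pk},(x,y))$:** Sample $\tau_0,\tau_1\gets\mathbb Z_p^n$ and $\gamma,\gamma',a_0,a_1,a'_0,a'_1,\delta,\kappa\gets\mathbb Z_p$. Put
> $$\tilde x=x+\gamma s+\sum_ba_b\tau_b,\qquad \tilde x'=\gamma's+\sum_ba'_b\tau_b-\delta\tilde x,\qquad \tilde y=y+\delta t.$$
> Let $\mathsf{ict}$ be an $\mathsf{IP}$ encryption of
> $$C=\gamma y+\gamma't,\qquad C_b=a_by+a'_bt,\qquad K_b=\kappa\tau_b,\qquad K=\kappa .$$
> Return $\mathsf{ct}=(\tau_0,\tau_1,[\tilde x]_2,[\tilde x']_2,[\tilde y]_1,\mathsf{ict})$.
>
> **$\mathsf{KeyGen}(\mathsf{msk},(\mathbf U,\mathbf M,\mathbf V))$:** Sample $r_0,r_1\gets\mathbb Z_p^d$. Generate $\mathsf{IP}$ keys with zero hidden forms and with open forms
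> $$\text{main: }\ q(s,C)-\sum_b\langle\mathbf Mr_b,\mathbf UK_b\rangle,\qquad\text{label }(b,i):\ (\mathbf VC_b)_i+r_{b,i}K .$$
> Return these keys, the presentation and $[\mathbf{MV}t]_1$.
>
> **$\mathsf{Dec}$:** Decrypt $\mathsf{ict}$ with the main key to get $[L_*]_T$, and with the label keys to get $[L_0]_T,[L_1]_T\in\mathbb G_T^d$. Put $\pi_b=\mathbf M^\top\mathbf U\tau_b\in\mathbb Z_p^d$ and
> $$out=\Big[\langle\mathbf U\tilde x,\mathbf{MV}\tilde y\rangle+\langle\mathbf U\tilde x',\mathbf{MV}t\rangle-L_*-\sum_b\langle\pi_b,L_b\rangle\Big]_T .$$
> Return $\log(out)$.

*Figure 2: The scheme for quadratic polynomials.*

**Theorem 3.1 (Security, correctness and complexity).** *The scheme of Figure 2:*

- *is adaptively IND-CPA secure under SXDH in the standard model, with a loss of $O(Jd)$ for $J\geq 1$ key queries of width at most $d$;*
- *is perfectly correct;*
- *has a public key and ciphertexts of $O(n)$ group and field elements, and keys of $42d+5$ group elements for presentations of width $d$;*
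- *decrypts at cost $(20nd+d^2+2d)E+(43d+5)P+D$ for a presentation of width $d$, and at cost $(n^2+2n)E+(43n+5)P+D$ for an arbitrary $q$ presented with $\mathbf U=\mathbf V=\mathbf I$.*

*Here $E$, $P$ and $D$ are the costs of an exponentiation, a pairing and a discrete logarithm.*

The proof is in Appendices B and D. For $n\ge22$, the last cost has fewer exponentiations and fewer pairings than the bound $2n^2(E+P)+P+D$ stated in [15]. However, earlier schemes also reach $O(n)$ pairings, with smaller constants, once their products are regrouped. The advance over the state of the art is the first item, obtained together with the third.

**The discrete logarithm.** Its base is always $g_T$, so one precomputed table serves all keys and ciphertexts.

### 3.3 Evaluating a Quadratic Network

The private layers of [15] compute $\ell$ scores $q_j(x)=(\mathbf Px)^\top\mathbf D_j(\mathbf Px)$, where $\mathbf P$ has $d$ rows and each $\mathbf D_j$ is diagonal. We encrypt $(x,x)$ and issue keys for the presentations $(\mathbf P,\mathbf D_j,\mathbf P)$. The projections by $\mathbf P$ are shared between the scores. By the count in Appendix B, all $\ell$ scores cost

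$$(20nd+3\ell d)E+\ell(43d+5)P+\ell D .$$

## 4 Defeating Adaptive Adversaries

This section explains the idea of the proof. The complete argument is in Appendix D.

### 4.1 Moving the challenge into the tags

Selective proofs typically plant information about the challenge, such as $q(x,y)$, in the key for $q$. This cannot be done if the key is issued first.

Instead, we sample pads $u_0,u_1$ at setup. When the challenge messages $(x^{(0)},y^{(0)})$ and $(x^{(1)},y^{(1)})$ arrive, we set $\tau_b=x^{(b)}+u_b$. The tags are still uniform, and for either bit $\beta$,

$$q(x^{(\beta)},y^{(\beta)})=q(\tau_\beta,y^{(\beta)})-q(u_\beta,y^{(\beta)}).$$

Both terms on the right are linear in $y^{(\beta)}$. The coefficients of the first are public at decryption time, so the label keys can compute it. The coefficients of the second are known at setup, so they can be placed in the main key. We use this to reach an experiment in which the ciphertext does not depend on $\beta$. The bit survives only as the *type* of the keys, which says which of the two decompositions they evaluate.

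### 4.2 Changing the type of the keys

For either type, the hidden forms of the label keys take uniformly random values. The value of the hidden form of the main key is determined by those values, the tags and $q(x^{(\beta)},y^{(\beta)})$. The last quantity does not depend on $\beta$.

To use this for a key issued before the challenge, we temporarily store the values in the ciphertext. We treat one key and one label at a time, so the two coordinates $H$ and $H'$ suffice for any number of keys.

## 5 Conclusion

Adaptively secure quadratic FE with linear-size ciphertexts follows from SXDH, and it retains the low-rank savings needed for private inference. The result concerns the encryption layer only. What the decrypted scores themselves reveal must still be controlled, for instance by the training method of [15]. We leave open whether the same security can be achieved with keys of constant size, or with a tight reduction.

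## A Functional Encryption and cryptographic tools

### A.1 Syntax

On input a security parameter $1^\lambda$ and a dimension $1^n$, $\mathsf{SetUp}$ outputs $(\mathsf{pk},\mathsf{msk})$. $\mathsf{KeyGen}(\mathsf{msk},q)$ outputs a key $\mathsf{dk}_q$, where $q$ is given by a presentation. $\mathsf{Enc}(\mathsf{pk},(x,y))$ outputs a ciphertext $\mathsf{ct}$. The scheme is perfectly correct if $\mathsf{Dec}(\mathsf{dk}_q,\mathsf{ct})=q(x,y)$ with probability 1, for inputs and functions within the bounds of Section 2.2.

### A.2 IND-CPA security

An adversary $\mathcal A$ receives $\mathsf{pk}$ and has access to $\mathsf{KeyGen}(\mathsf{msk},\cdot)$ throughout the game. It submits $(x^{(0)},y^{(0)})$ and $(x^{(1)},y^{(1)})$ once, and receives an encryption of $(x^{(\beta)},y^{(\beta)})$ for a uniform bit $\beta$. Every function queried, before or after this challenge, must satisfy

$$q(x^{(0)},y^{(0)})=q(x^{(1)},y^{(1)}).\tag{1}$$

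Finally $\mathcal A$ outputs $\beta'$, and $\mathsf{Adv}_{\mathcal A}=|\Pr[\beta'=\beta]-\frac12|$. The scheme is adaptively IND-CPA secure if this is negligible for every probabilistic polynomial-time $\mathcal A$.

Condition (1) can be checked efficiently. We therefore assume that $\mathcal A$ respects it whatever answers it receives. The *gap* between two experiments is the absolute difference of the probabilities that the adversary outputs 1. Thus $\mathsf{Adv}_{\mathcal A}$ is half the gap between the cases $\beta=0$ and $\beta=1$.

### A.3 Bilinear Groups and SXDH

The pairing is efficient, bilinear and non-degenerate, $g_T=e(g_1,g_2)$, and $p\ge 2^\lambda$. The SXDH assumption states that, for $\iota\in\{1,2\}$ and uniform $h,a,c\in\mathbb Z_p$, the triples $([h]_\iota,[a]_\iota,[ha]_\iota)$ and $([h]_\iota,[a]_\iota,[c]_\iota)$ are computationally indistinguishable.

Each reduction below runs its adversary once, with polynomial overhead. Let $\epsilon_{\mathrm{sxdh}}$ bound the gap that these reductions achieve in either group, and put

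$$\varepsilon=2(\epsilon_{\mathrm{sxdh}}+1/p).$$

We use the assumption only through the following form of its random self-reducibility [13].

**Lemma A.1 (Masking).** *Let $\iota\in\{1,2\}$. An adversary receives $[h]_\iota$ and $[\rho]_\iota$, for a uniform scalar $h$ and a uniform vector $\rho$ of polynomial length. For each index $i$, at most once and at any time, it may submit $v_i\in\mathbb Z_p$ and receive $[h\rho_i+\theta v_i]_\iota$. The gap between $\theta=0$ and $\theta=1$ is at most $\varepsilon$.*

*Proof.* Given $([h]_\iota,[a]_\iota,[c]_\iota)$, sample $\sigma_i,\sigma'_i\gets\mathbb Z_p$. Define $\rho_i=\sigma_ia+\sigma'_i$ and $c_i=\sigma_ic+\sigma'_ih$ in the exponent, and answer with $[c_i+\theta v_i]_\iota$. Then $c_i-h\rho_i=\sigma_i(c-ha)$.

If $c=ha$, this is the game with bit $\theta$. If $c\ne ha$, the $c_i$ are uniform and independent of $(h,\rho)$, so the view does not depend on $\theta$. Each of the two games is therefore within $\epsilon_{\mathrm{sxdh}}+1/p$ of the same experiment. $\square$

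### A.4 Properties of the inner-product scheme

Define a secret encryption algorithm $\mathsf{Enc}^*(\mathsf{imsk},[m]_1,[m']_1)$. It samples $\xi\gets\mathbb Z_p$, puts $\hat m=(m,m',0,-h_1m')$ and returns

$$\big([\xi]_1,\ [\xi\alpha+1]_1,\ [\hat m+\xi w+(\xi\alpha+1)w']_1\big).$$

For any key, $\langle\hat f,\hat F\hat m\rangle=\langle f,Fm\rangle+\langle f',F'm'\rangle$, which is the value of the key on $(m,m')$.

In the next three lemmas, an adversary receives $\mathsf{ipk}$. It makes key queries and one ciphertext query, adaptively and in any order, and gives its inputs as elements of $\mathbb Z_p$.

**Lemma A.2 (Secret encryption).** *Answering the ciphertext query $m$ by $\mathsf{IP.Enc}$, or by $\mathsf{Enc}^*$ with $m'=0$, gives a gap of at most $\varepsilon$.*

*Proof.* Apply Lemma A.1 in $\mathbb G_1$ with $h=\xi$, $\rho=\alpha$ and $v=1$. The reduction samples $h_1,h_2,w,w'$, which is all that key generation uses. It computes $\mathsf{ipk}$ from $[\alpha]_1$. With $c_0=\xi$ and $c_1=\xi\alpha+\theta$, it returns the ciphertext $([c_0]_1,[c_1]_1,[\hat m+c_0w+c_1w']_1)$. $\square$

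**Lemma A.3 (Changing the message).** *Suppose the ciphertext query consists of two messages $(m_0,m'_0)$ and $(m_1,m'_1)$, and is answered by $\mathsf{Enc}^*$ on message number $\theta$. Suppose every queried key has the same value on both. Then the views for $\theta=0$ and $\theta=1$ are identically distributed.*

*More generally, this holds if the adversary itself chooses arbitrary $\hat F,\hat f$ for each key and arbitrary $\hat m_0,\hat m_1$ for the ciphertext, provided that $\langle\hat f,\hat F(\hat m_0-\hat m_1)\rangle=0$ for every key.*

*Proof.* The general statement implies the first one, because the adversary can sample $h_1,h_2$ and the vectors $\rho$ itself.

Fix the adversary's coins, $\alpha$, $\xi$ and $\bar w=w+\alpha w'$. The vector $w'$ remains uniform. The answer to a key query is determined by the query and $\langle\hat f,\hat Fw'\rangle$. The ciphertext is determined by $\hat m_\theta+w'$. Call the sequence of queries and of these quantities the transcript.

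Consider a transcript that occurs for at least one value of $\theta$. It specifies $\hat m_0$, $\hat m_1$ and all pairs $(\hat F,\hat f)$. It occurs under $\theta$ exactly when $w'$ gives all the $\langle\hat f,\hat Fw'\rangle$ and $\hat m_\theta+w'$ their recorded values. The translation $w'\mapsto w'+\hat m_0-\hat m_1$ is a bijection from the solutions for $\theta=0$ to the solutions for $\theta=1$. So the transcript has the same probability in both cases. $\square$

**Lemma A.4 (Changing hidden forms).** *Suppose the ciphertext query $(m,m')$ is answered by $\mathsf{Enc}^*$. Suppose each key query is a tuple $(F,F',f,f'_0,f'_1)$ with $\langle f'_1-f'_0,F'm'\rangle=0$, and is answered using $f'_\theta$. If at most $\nu$ queries have $f'_0\ne f'_1$, the gap between $\theta=0$ and $\theta=1$ is at most $2\nu\varepsilon$.*

*Proof.* By a hybrid argument over those queries, in their order of arrival, it suffices to treat $\nu=1$. Call the exceptional query the target, and put $\Delta=f'_1-f'_0$. Consider five experiments in which all other keys are generated normally:

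| | $\hat f$ of the target | $\hat m$ |
|---|---|---|
| (a) | $(f,\ f'_0+h_1\rho,\ h_2\rho,\ \rho)$ | $(m,m',0,-h_1m')$ |
| (b) | $(f,\ f'_0+h_1\rho,\ \Delta+h_2\rho,\ \rho)$ | $(m,m',0,-h_1m')$ |
| (c) | $(f,\ f'_0+h_1\rho,\ \Delta+h_2\rho,\ \rho)$ | $(m,m',m',-(h_1+h_2)m')$ |
| (d) | $(f,\ f'_1+h_1\rho,\ h_2\rho,\ \rho)$ | $(m,m',m',-(h_1+h_2)m')$ |
| (e) | $(f,\ f'_1+h_1\rho,\ h_2\rho,\ \rho)$ | $(m,m',0,-h_1m')$ |

Experiments (a) and (e) are the two to be compared. The reductions to Lemma A.1 sample $\alpha,w,w'$ themselves, so they can complete any key from $[\hat f]_2$. They produce the other keys from $[h_1]_2$ and $[h_2]_2$, with vectors $\rho$ of their own.

*From (a) to (b).* The ciphertext does not involve $h_2$. Sample $h_1$, and apply Lemma A.1 in $\mathbb G_2$ with $h=h_2$, the target's $\rho$, and $v=\Delta$. The gap is at most $\varepsilon$.

*From (b) to (c).* The vector $\hat m$ changes by $(0,0,m',-h_2m')$. This changes $\langle\hat f,\hat F\hat m\rangle$ by $\langle\Delta,F'm'\rangle=0$ for the target, and by $0$ for every other key. By the general form of Lemma A.3, the gap is zero.

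*From (c) to (d).* The ciphertext involves $h_1$ and $h_2$ only through $\eta=h_1+h_2$. Sample $\eta$, and apply Lemma A.1 in $\mathbb G_2$ with $h=h_1$ and $v=\Delta$, implicitly setting $h_2=\eta-h_1$. With $\omega=h_1\rho+\theta\Delta$, give the target the vector

$$\hat f=(f,\ f'_0+\omega,\ \Delta+\eta\rho-\omega,\ \rho).$$

This is (c) for $\theta=0$ and (d) for $\theta=1$. The gap is at most $\varepsilon$.

*From (d) to (e).* All keys are now normally generated, so the change of $\hat m$ affects no $\langle\hat f,\hat F\hat m\rangle$. The gap is zero by Lemma A.3. $\square$

## B Our Quadratic Scheme

### Proof of Security

**Theorem B.1 (Adaptive IND-CPA security under SXDH).** *If $\mathcal A$ makes at most $J$ key queries, each of width at most $d$, then*

$$\mathsf{Adv}_{\mathcal A}\le\big(8+J(20d+14)\big)\Big(\epsilon_{\mathrm{sxdh}}+\frac1p\Big).$$

Neither $J$ nor $d$ has to be known at setup. The proof occupies Appendix D.

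### Proof of Correctness

The vectors $\tilde x$ and $\tilde x'$ are affine in $s$. The vector $\tilde y$ and the $\mathsf{IP}$ message are affine in $t$. Encryption can therefore be carried out from $[s]_2$ and $[t]_1$.

By bilinearity of $q$,

$$
\begin{aligned}
q(\tilde x,\tilde y)+q(\tilde x',t)&=q(\tilde x,y)+q\Big(\gamma's+\sum_ba'_b\tau_b,\ t\Big)\\
&=q(x,y)+q(s,C)+\sum_bq(\tau_b,C_b).
\end{aligned}
$$

By correctness of $\mathsf{IP}$, we have $L_b=\mathbf VC_b+\kappa r_b$ and $L_*=q(s,C)-\kappa\sum_b\langle\pi_b,r_b\rangle$. Since $\langle\pi_b,\mathbf VC_b\rangle=q(\tau_b,C_b)$,

$$L_*+\sum_b\langle\pi_b,L_b\rangle=q(s,C)+\sum_bq(\tau_b,C_b).$$

Subtracting gives $out=[q(x,y)]_T$ for every choice of the randomness.

### Proof of Complexity

We have $N+3N'=17n+10$. Hence

$$\mathsf{pk}\in\mathbb G_1^{18n+11}\times\mathbb G_2^{n},\qquad \mathsf{ct}\in\mathbb G_1^{18n+12}\times\mathbb G_2^{2n}\times\mathbb Z_p^{2n}.$$

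A label key has $(k,k')=(2,3)$, and so has 13 elements. The main key has $(k,k')=(3d,4d+1)$, and so has $15d+5$ elements. A key for $q$ thus consists of its presentation and an element of $\mathbb G_1^d\times\mathbb G_2^{41d+5}$. Decryption uses $41d+5$ pairings inside $\mathsf{IP}$, and $2d$ more for the first two terms of $out$.

We now count exponentiations, neglecting group multiplications and field operations. The ciphertext $\mathsf{ict}$ contains 17 blocks of length $n$. Each of these blocks, and each of $\tilde x,\tilde x',\tilde y$, is multiplied once by $\mathbf U$ or by $\mathbf V$. This takes $20nd$ exponentiations, and none if $\mathbf U=\mathbf V=\mathbf I$. Applying $\mathbf M$ to $[\mathbf V\tilde y]_1$ takes $d^2$ exponentiations, or $d$ if $\mathbf M$ is diagonal. The terms $\langle\pi_b,L_b\rangle$ take $2d$. This gives the costs in Theorem 3.1 and Section 3.3.

| FE scheme | $\mathsf{ct}$ | $\mathsf{dk}_q$ | Security | Assumption |
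|---|---|---|---|---|
| [2] applied to $x\otimes y$ | $O(n^2)$ | $O(1)$ | adaptive | DDH |
| [4, Sec. 3] | $O(n)$ | $O(1)$ | selective | SXDH, 3-PDDH |
| [4, Sec. 4] | $O(n)$ | $O(1)$ | adaptive | generic groups |
| [15] | $O(n)$ | $O(1)$ | see Appendix C | generic groups |
| [7] | $O(n)$ | $O(n)$ | semi-adaptive, simulation | bilateral DLIN |
| [8] | $O(n)$ | $O(1)$ | semi-adaptive, simulation | bilateral DLIN |
| [19] | $O(n)$ | $O(1)$ | selective, simulation | bilateral $k$-Lin |
| Ours | $O(n)$ | $O(\operatorname{rank}\mathbf Q)$ | **adaptive** | **SXDH** |

*Figure 3: Public-key FE for quadratic polynomials. Sizes are in group or field elements and exclude the description of $q$.*

## C Additional remark

The insecurity of the scheme of [15] was discovered in [17]. We include a short verification, which shows that the scheme itself had to change.

A ciphertext of [15] contains $[\vec a_i]_1$, where $\vec a_i=(\mathbf W^{-1})^\top(x_i,\gamma s_i)^\top$ and $\mathbf W$ is invertible. The key for $q$ is $[q(s,t)]_2$. Take $n\ge2$, and challenge messages with $y=0$ and with $x$ equal to $0$ or to $(1,0,\dots,0)$. The keys for $x_1y_1$ and $x_2y_1$ satisfy (1). Pairing them with the ciphertext gives, in $\mathbb G_T$,

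$$s_2t_1\,\vec a_1-s_1t_1\,\vec a_2=(\mathbf W^{-1})^\top\big(t_1(x_1s_2-x_2s_1),\ 0\big)^\top .$$

This is zero for the first message. It is nonzero for the second unless $s_2t_1=0$.

## D Security proof of the scheme

*Proof of Theorem B.1.* Fix $\beta\in\{0,1\}$ and write $(x,y)=(x^{(\beta)},y^{(\beta)})$. We define experiments $\mathsf{Exp}_0^\beta,\dots,\mathsf{Exp}_7^\beta$, each by its difference from the previous one.

When we invoke Lemma A.2, A.3 or A.4, the reduction samples all variables outside $\mathsf{IP}$ itself. When we invoke Lemma A.1 directly, it samples $\mathsf{imsk}$ itself. In that case we use the fact that $\mathsf{IP.KeyGen}$ needs its coefficients only in $\mathbb G_2$, and that $\mathsf{Enc}^*$ needs its message only in $\mathbb G_1$.

**Experiment 0.** This is the real game with bit $\beta$, sampled as follows. All scalars of the challenge ciphertext are drawn at setup, together with $u_0,u_1\gets\mathbb Z_p^n$. The tags are

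$$\tau_b=x^{(b)}+u_b\qquad(b=0,1).$$

They are uniform and independent of everything else, because the $u_b$ have no other use so far.

Put $\bar a_b=a_b+\mathbf 1_{b=\beta}$ and $z=\gamma s-u_\beta$. Since $z+\tau_\beta=x+\gamma s$, we have

$$\tilde x=z+\sum_b\bar a_b\tau_b .\tag{2}$$

From now on, $\tilde x$ is computed by (2), and $\tilde x'$ is computed from $\tilde x$ as in Figure 2.

**Experiment 1.** The ciphertext $\mathsf{ict}$ is produced by $\mathsf{Enc}^*$ with zero hidden part. By Lemma A.2, the gap is at most $\varepsilon$.

**Experiment 2.** Say that a key for $q$ has *type $\beta$ with masks* $\tilde r_0,\tilde r_1$ if its open forms are those of Figure 2 and its hidden forms are

$$
\begin{aligned}
\text{main: }&\quad q(u_\beta,Y_\beta)-\sum_b\langle\mathbf M\tilde r_b,\mathbf UT_b\rangle,\\
\text{label }(b,i):&\quad \tilde r_{b,i}Z-\mathbf 1_{b=\beta}\,(\mathbf VY_b)_i .
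\end{aligned}\tag{3}
$$

In this experiment, every key gets the hidden forms (3) with $\tilde r_b=\kappa r_b$. The *extra term* $q(z,Y_{1-\beta})$ is also added to the hidden form of every main key.

These forms lie in the frames of Section 3.2, and their coefficients do not depend on the challenge messages. The hidden part of the message is zero, so no value changes. By Lemma A.4, the gap is at most $2J(2d+1)\varepsilon$.

**Experiment 3.** The $\mathsf{IP}$ message becomes

$$C=\gamma't,\qquad C_b=\bar a_by+a'_bt,\qquad K_b=0,\qquad K=0,$$
$$Y_0=Y_1=y,\qquad T_b=\tau_b,\qquad Z=1,\qquad H=H'=0 .$$

On this message, the label keys of index $b$ have the vector of values

$$\mathbf V(\bar a_by+a'_bt)+\kappa r_b-\mathbf 1_{b=\beta}\mathbf Vy=\mathbf V(a_by+a'_bt)+\kappa r_b .$$

The main key has value

$$q(s,\gamma't)+q(u_\beta+z,\,y)-\kappa\sum_b\langle\pi_b,r_b\rangle=q(s,\gamma y+\gamma't)-\kappa\sum_b\langle\pi_b,r_b\rangle .$$

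These are also their values in Experiment 2. By Lemma A.3, the gap is zero.

**Experiment 4.** The masks $\tilde r_b$ are sampled uniformly and independently for each key.

In Experiment 3, $\kappa$ occurs only in the products $\kappa r_b$. The vectors $r_b$ and $\kappa r_b$ occur only in key coefficients, and linearly. Apply Lemma A.1 in $\mathbb G_2$ with $h=\kappa$, with $\rho$ supplying the vectors $r_b$ of all keys, and with uniform $v$. The gap is at most $\varepsilon$.

**Experiment 5.** We set $z=\gamma s$, both in (2) and in the extra terms.

In Experiment 4, $\gamma$ occurs only through $z$. The vectors $s$ and $z$ occur only in $\mathsf{pk}$, in $\tilde x$ and $\tilde x'$, and in key coefficients. They always occur linearly and in $\mathbb G_2$. Apply Lemma A.1 in $\mathbb G_2$ with $h=\gamma$ and $\rho=s$, submitting $v=-u_\beta$ at setup. The case $\theta=1$ is Experiment 4, and $\theta=0$ is Experiment 5. The gap is at most $\varepsilon$.

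**Experiment 6.** We remove the extra terms in three steps.

1. Set $C=\gamma y+\gamma't$ and $Y_{1-\beta}=0$. In each main key, the open form gains $\gamma q(s,y)$ and the extra term loses the same amount. No other term involves $C$ or $Y_{1-\beta}$. The gap is zero by Lemma A.3.
2. Delete the extra terms, whose values are now zero. The gap is at most $2J\varepsilon$ by Lemma A.4.
3. Set $Y_{1-\beta}=y^{(1-\beta)}$. No key has a nonzero coefficient on this block, so the gap is zero by Lemma A.3.

All keys now have type $\beta$ with uniform masks. Put $\bar\gamma'=\gamma'-\delta\gamma$ and $\bar a'_b=a'_b-\delta\bar a_b$. The scalars $\gamma,\bar\gamma',\bar a_0,\bar a_1,\bar a'_0,\bar a'_1,\delta$ are uniform and independent. The challenge ciphertext is described by $\tilde y=y+\delta t$ and

$$
\begin{gathered}
\tau_b=x^{(b)}+u_b,\qquad \tilde x=\gamma s+\sum_b\bar a_b\tau_b,\qquad \tilde x'=\bar\gamma's+\sum_b\bar a'_b\tau_b,\\
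C=\gamma\tilde y+\bar\gamma't,\qquad C_b=\bar a_b\tilde y+\bar a'_bt,\qquad K_b=0,\qquad K=0,\\
Y_b=y^{(b)},\qquad T_b=\tau_b,\qquad Z=1,\qquad H=H'=0 .
\end{gathered}\tag{4}
$$

**Experiment 7.** The ciphertext is given by (4) with $\tilde y=\delta t$.

In (4), $\delta$ occurs only through $\tilde y$. The vectors $t$ and $\tilde y$ occur only in $\mathsf{pk}$, in $[\tilde y]_1$, in the $\mathsf{IP}$ message and in the key components $[\mathbf{MV}t]_1$. They always occur linearly and in $\mathbb G_1$. Apply Lemma A.1 in $\mathbb G_1$ with $h=\delta$ and $\rho=t$, submitting $v=y$ when the challenge arrives. The gap is at most $\varepsilon$.

**Putting the steps together.** For each $\beta$, the gap between $\mathsf{Exp}_0^\beta$ and $\mathsf{Exp}_7^\beta$ is at most

$$\big(4+2J(2d+1)+2J\big)\varepsilon=\big(4+4J(d+1)\big)\varepsilon .$$

The experiments $\mathsf{Exp}_7^0$ and $\mathsf{Exp}_7^1$ generate the public key and the ciphertext in the same way. They differ only in the type of the keys, and Lemma D.1 below bounds their gap by $6J(2d+1)\varepsilon$. The gap between the two real games is therefore at most $(8+J(20d+14))\varepsilon$. Halving it gives the theorem. $\square$

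**Lemma D.1 (Changing the type).** *The gap between $\mathsf{Exp}_7^0$ and $\mathsf{Exp}_7^1$ is at most $6J(2d+1)\varepsilon$.*

*Proof.* Consider a key for $q$, and let $v_q$ be the common value of the two sides of (1). If the key has type $\beta$, its hidden forms (3) take the following values on the message (4):

$$\mu_{b,i}=\tilde r_{b,i}-\mathbf 1_{b=\beta}\,(\mathbf Vy^{(b)})_i,\tag{5}$$

$$\mu_*=q(u_\beta,y^{(\beta)})-\sum_b\langle\pi_b,\tilde r_b\rangle .$$

We have $\langle\pi_\beta,\mathbf Vy^{(\beta)}\rangle=q(\tau_\beta,y^{(\beta)})$ and $\tau_\beta-u_\beta=x^{(\beta)}$. Hence, for either type,

$$\mu_*=-v_q-\sum_b\langle\pi_b,\mu_b\rangle .\tag{6}$$

We start from $\mathsf{Exp}_7^0$ and convert all keys to type 1.

**Keys requested after the challenge.** Replace each such key, of type 0 with masks $(\tilde r_0,\tilde r_1)$, by a key of type 1 with masks

$$\big(\tilde r_0-\mathbf Vy^{(0)},\ \tilde r_1+\mathbf Vy^{(1)}\big).$$

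By (5), the values $\mu_{b,i}$ are unchanged. By (6), so is $\mu_*$. Lemma A.4 bounds the gap by $2J(2d+1)\varepsilon$. The shifts are fixed before the masks are drawn, so the new masks are again uniform and independent.

**Keys requested before the challenge.** For $j=1,\dots,J$ in turn, we convert the $j$-th key if it is requested before the challenge. Otherwise the steps for this $j$ do nothing. At the start and at the end of each conversion, $H=H'=0$ and no key has a nonzero coefficient on $H$ or $H'$.

During the conversion, each label of key $j$ has its own type, which is initially 0. The number $\mu_{b,i}$ is defined by (5), with the current type of label $(b,i)$ in place of $\beta$. The number $\mu_*$ is *defined* by (6). These numbers are needed only when the challenge ciphertext is produced, and at that time everything they depend on is known.

*Step 1.* Set $H=\mu_*$ in the ciphertext. No key uses $H$, so the gap is zero by Lemma A.3. Then replace the hidden form of the main key of key $j$ by the form $H$. All labels have type 0, so (6) shows that its value is unchanged. The gap is at most $2\varepsilon$ by Lemma A.4. This main key no longer involves any mask.

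*Step 2.* For each label $(b,i)$ of key $j$ in turn, do the following. Nothing is done if $i$ exceeds the width of this key.

1. Set $H'=\mu_{b,i}$ in the ciphertext, and then replace the hidden form of this label key by the form $H'$. As in Step 1, the gap is at most $2\varepsilon$.
2. Change the type of the label to 1. At this point $\tilde r_{b,i}$ occurs in no key. It enters the experiment only through $\mu_{b,i}$, which is used in the entries $H$ and $H'$ of the ciphertext. It can therefore be drawn after the challenge messages are chosen. For either type, (5) then makes $\mu_{b,i}$ uniform and independent of all other randomness and of the preceding view. The gap is zero.
3. Replace the form $H'$ by the type 1 label form of (3), which has the same value $\mu_{b,i}$. Then reset $H'=0$. By Lemmas A.4 and A.3, the gap is at most $2\varepsilon$.

*Step 3.* All labels now have type 1. By (6), the entry $H=\mu_*$ equals the value of the type 1 main form of (3). Replace the form $H$ by that form, and then reset $H=0$. By Lemmas A.4 and A.3, the gap is at most $2\varepsilon$.

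Key $j$ now has type 1 with uniform masks. Its conversion costs at most $(2+8d+2)\varepsilon=4(2d+1)\varepsilon$. After all $J$ conversions we have reached $\mathsf{Exp}_7^1$, and the total gap is at most

$$2J(2d+1)\varepsilon+4J(2d+1)\varepsilon=6J(2d+1)\varepsilon .\qquad\square$$
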